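# Sharp fixed-update bounds and adaptive algorithms for the power search directions in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guerra (*RAIRO-Oper. Res.* **56** (2022) 3955–3971) studied a feasible full Nesterov–Todd (NT) step algorithm for semidefinite optimization, based on the Darvay–Takács transformation with $\psi(t)=t^p$, $p\ge2$. Its iteration bound from $X^0=Z^0=I$ is $O(p^4\sqrt n\log\frac n\epsilon)$. We prove that the same algorithm, with a larger barrier update parameter, needs only $O((\sqrt{np}+p)\log\frac n\epsilon)$ iterations. For $n\ge4$ this order is optimal among all fixed update parameters that keep the algorithm well defined for every problem, admissible start and accuracy. We then choose the barrier parameter adaptively, keeping the directions and the starting point. With a variable step length the bound becomes $O(\sqrt n\log\frac n\epsilon)$, uniformly in $p$. For $n\ge2$ and $p\ge45\sqrt{n(1+\log n)}$, full steps give $O(p\log\frac n\epsilon)$, which is the optimal order for full steps along these directions.

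**Mathematics Subject Classification.** 90C51, 90C22, 90C60.

**Keywords.** Semidefinite optimization, interior point method, full Nesterov–Todd step, algebraic equivalent transformation, iteration complexity.

## 1. Introduction

Semidefinite optimization (SDO) extends linear optimization (LO) by replacing the nonnegative orthant with the cone of positive semidefinite matrices. Among the simplest polynomial interior point methods (IPMs) are those that take only full steps. Roos *et al.* [13] analyzed them for LO, and de Klerk [5] for SDO with the Nesterov–Todd (NT) direction [11].

Darvay [3] obtained further directions by applying an algebraic equivalent transformation to the centering equation before linearizing it. Wang and Bai [17] and Kheirfam [7] treated SDO with $\psi(t)=\sqrt t$ and $\psi(t)=t-\sqrt t$, respectively. Darvay and Takács [4] introduced a second kind of transformation and used it with $\psi(t)=t^2$. Kheirfam and Nasrollahi [8] allowed $\psi(t)=t^p$, $p\ge2$, and Guerra [6] carried this class over to SDO. Theorem 5.9 of [6] gives $O(p^4\sqrt n\log\frac n\epsilon)$ iterations from $X^0=Z^0=I$, with the update parameter $\theta=1/(2p^4\sqrt n)$. To our knowledge, this is the best bound available for the class, and no matching lower bound was known.

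This paper determines how the complexity depends on $p$. We assume linearly independent constraints and a strictly feasible start with $X^0\bullet Z^0>\epsilon$, and we put $L=\log(X^0\bullet Z^0/\epsilon)$. For real $p\ge2$ we prove the following.

1. The algorithm of [6] works with $\theta=1/(\sqrt{np}+4p)$, from a neighborhood of the central path that contains the one used in [6]. It then needs at most $\lceil(\sqrt{np}+4p)(L+\log\frac32)\rceil$ iterations (Theorem 5.5).
2. For $n\ge4$, any fixed $\theta$ more than 12 times as large makes that algorithm break down for some problem, admissible start and accuracy. As $p\to\infty$, the best fixed $\theta$ is asymptotic to $\sqrt{8\log2/(np)}$ if $n/p\to\infty$, and to $1/p$ if $4\le n\le5p$ (Theorem 6.5).
3. With an adaptive barrier parameter and step length, the same directions give $O(\sqrt nL+\Phi^0+1)$ iterations from any strictly feasible point. Here $\Phi^0$ measures the initial centrality, and the constant is independent of $p$ (Theorem 5.8).
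4. Let $n\ge2$ and $p\ge45\sqrt{n(1+\log n)}$. With an adaptive barrier parameter, at most $\lceil2pL\rceil$ full steps suffice from a wide neighborhood of the central path (Theorem 5.9). Every full-step method using these directions needs at least $(p-1)L$ steps (Proposition 6.6).

For a fixed $p$ the order $\sqrt n$ is the usual one, and we do not lower it. Recent faster SDO algorithms, which change the barrier [15] or reduce the cost of an iteration [18], address a different question.

Our analysis rests on an expansion of the direction in convex powers of the eigenvalues of $XZ/\mu$. Several other ingredients are borrowed. The majorization step is a classical argument of Ky Fan (see [2]). Measuring only the shortfall below a target follows Ai and Zhang [1]. Theorem 5.8 uses the Tanabe–Todd–Ye potential [16], as in [9, 11]. Barrier terms of degree about $\log n$ come from Peng *et al.* [12], and adaptive targets were used by Salahi and Terlaky [14]. No estimate from [6] is used.

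Section 2 recalls the central path. Section 3 studies the search directions, and Section 4 states the algorithms. Section 5 proves the upper bounds, Section 6 proves the lower bounds, and Section 7 concludes.

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, $A\bullet B=\operatorname{Tr}(AB)$, and $\|\cdot\|_F$ for the Frobenius norm. The matrix $E_{ij}$ has a one in position $(i,j)$ and zeros elsewhere, and $\oplus$ forms block diagonal matrices. Finally, $[t]_+=\max\{t,0\}$, and logarithms are natural.

## 2. The central path

Let $C,A_1,\dots,A_m\in\mathbb S^n$ and $b\in\mathbb R^m$. We consider the pair

$$(\mathcal P)\quad\min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$(\mathcal D)\quad\max\Big\{b^\top y:\ \sum_{i=1}^my_iA_i+Z=C,\ Z\succeq0\Big\}.$$

We assume that the $A_i$ are linearly independent and that there is a strictly feasible triple, that is, a feasible $(X,y,Z)$ with $X,Z\succ0$. The duality gap of a feasible triple is $X\bullet Z$. For each $\mu>0$, exactly one strictly feasible triple satisfies $XZ=\mu I$. These triples form the central path [5].

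## 3. The class of search directions

Let $(X,y,Z)$ be strictly feasible and $\mu>0$. The NT scaling is

$$P=X^{1/2}(X^{1/2}ZX^{1/2})^{-1/2}X^{1/2},\qquad D=P^{1/2},\qquad V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DZD}{\sqrt\mu}.$$

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $V^2$, which are those of $XZ/\mu$. Put $q=p/2\ge1$ and $\omega=2^{-1/q}$. The directions of [6] come from the equation $\psi(XZ/\mu)=\psi((XZ/\mu)^{1/2})$ with $\psi(t)=t^p$. They are defined on the domain

$$\min_i\lambda_i>\omega\tag{1}$$

as the unique solution of

$$A_i\bullet\Delta X=0\quad(1\le i\le m),\qquad\sum_i\Delta y_iA_i+\Delta Z=0,\qquad\Delta X+P\Delta ZP=\sqrt\mu\,DP_VD,\tag{2}$$

where

$$P_V=\frac2p(V-V^{p+1})(2V^p-I)^{-1}.$$

The scaled directions $D_X=D^{-1}\Delta XD^{-1}/\sqrt\mu$ and $D_Z=D\Delta ZD/\sqrt\mu$ satisfy $D_X+D_Z=P_V$ and $D_X\bullet D_Z=0$. The proximity measure is $\delta=\frac12\|P_V\|_F$.

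For $\lambda>\omega$ we define

$$h(\lambda)=\frac1{2\lambda^q-1}=\sum_{j\ge1}2^{-j}\lambda^{-jq},\qquad r(\lambda)=\frac{h(\lambda)-1}p,\tag{3}$$

$$f(\lambda)=\sqrt\lambda\,r(\lambda),\qquad F(\lambda)=\lambda(1+r(\lambda)),\qquad G(\lambda)=\lambda\Big(1+\frac{r(\lambda)}2\Big)^2.$$

Then $P_V=f(V^2)$, $4\delta^2=\sum_if(\lambda_i)^2$ and $G=F+f^2/4$. The function $r$ decreases from $+\infty$ to $-1/p$, with $r(1)=0$ and $r'(1)=-1$.

**Lemma 3.1.**

(i) *$F$ and $G$ are strictly convex, with minimum value $1$ at $\lambda=1$. The function $f$ is convex and decreasing, with $f(1)=0$ and $f'(1)=-1$.*

(ii) *If $t>-1/p$, then $1+t>\omega$, $h(1+t)\le\frac1{1+pt}$ and $r(1+t)\le\frac{-t}{1+pt}$.*

(iii) *If $t\ge-\frac1{2p}$, then $G(1+t)\le1+\frac{pt^2}{1+pt}$.*

(iv) *If $|f(\lambda)|\le\frac1{3(p-1)}$, then $G(\lambda)-1\le\frac74(p-1)f(\lambda)^2$.*

*Proof.* (i) By (3), $F$ and $G$ are series with positive coefficients in the convex functions $\lambda^{1-jq}$, $j\ge0$. The terms with $j\ge2$ are strictly convex. Moreover, $F(1)=G(1)=1$ and $F'(1)=G'(1)=1+r'(1)=0$. Every term of

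$$pf(\lambda)=-\lambda^{1/2}+\sum_{j\ge1}2^{-j}\lambda^{1/2-jq}$$

is convex and decreasing. The values $f(1)$ and $f'(1)$ follow from those of $r$.

(ii) Bernoulli's inequality gives $2(1+t)^q-1\ge1+pt>0$.

(iii) By (ii) and $1+r/2>0$,

$$G(1+t)\le1+\frac{(p-1)t^2}{1+pt}+\frac{(1+t)t^2}{4(1+pt)^2}.$$

It remains to note that $1+t\le4(1+pt)$ in the stated range.

(iv) Write $r=r(\lambda)$. Bernoulli's inequality gives $1+p(\lambda-1)\le1/h(\lambda)=1/(1+pr)$, that is, $1/\lambda\ge(1+pr)/(1+(p-1)r)$. Hence

$$F(\lambda)-1=\lambda\Big(1+r-\frac1\lambda\Big)\le\frac{(p-1)f(\lambda)^2}{1+(p-1)r}.$$

If $r<0$, then $\lambda>1$ and $|r|\le|f(\lambda)|$. So the denominator is always at least $2/3$. Adding $f^2/4\le(p-1)f^2/4$ proves the claim. □

## 4. The algorithms

The first algorithm is that of [6]. Only its default parameters change.

> **Algorithm 1 (fixed update, full steps).**
>
> **Input:** $\epsilon>0$; $\theta\in(0,1)$, by default $1/(\sqrt{np}+4p)$; $\tau>0$, by default $\tau_p:=1/(6(p-1))$; a strictly feasible $(X^0,y^0,Z^0)$ that satisfies (1) and $\delta\le\tau$ for $\mu=\mu^0:=X^0\bullet Z^0/n$.
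>
> **While** $X\bullet Z>\epsilon$:
> 1. Solve (2) and add $(\Delta X,\Delta y,\Delta Z)$ to $(X,y,Z)$.
> 2. Replace $\mu$ by $(1-\theta)\mu$.

The algorithm *breaks down* if an iterate is not strictly feasible, or violates (1) for the updated $\mu$. We call $\theta$ *valid* for $(n,p)$ if there is a $\tau>0$ such that no breakdown occurs for any problem of order $n$, any admissible starting point and any $\epsilon>0$. Let $\theta^*(n,p)$ be the supremum of the valid values.

For the second algorithm, put $\bar\mu=X\bullet Z/n$. Let $\ell_1,\dots,\ell_n$ be the eigenvalues of $XZ/\bar\mu$, and let $\ell=\min_i\ell_i$. Thus $\sum_i\ell_i=n$ and $\lambda_i=\ell_i\bar\mu/\mu$.

> **Algorithm 2 (adaptive update).**
>
> **Input:** $\epsilon>0$; $s\in[1,q]$ and $\zeta:=1/(2\sqrt s)$; a step limit $\bar\alpha\in\{1,\infty\}$; a strictly feasible $(X^0,y^0,Z^0)$.
>
> **While** $X\bullet Z>\epsilon$:
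> 1. Find $\mu\in(0,\ell\bar\mu/\omega)$ such that
> $$\sum_i\ell_i\,h(\ell_i\bar\mu/\mu)^2=\zeta^2n.\tag{4}$$
> 2. Put $\alpha=\min\{\bar\alpha,\ \frac12p\zeta\sqrt{\ell/n}\}$.
> 3. Solve (2) and add $\alpha(\Delta X,\Delta y,\Delta Z)$ to $(X,y,Z)$.

On the given interval, the left side of (4) increases continuously from $0$ to $\infty$. So $\mu$ exists, is unique and satisfies (1). We assume that this scalar equation, like system (2), is solved exactly. Both algorithms solve one NT system per iteration.

## 5. Analysis of the algorithms

Let $X_+=X+\alpha\Delta X$, $Z_+=Z+\alpha\Delta Z$ and $r_i=r(\lambda_i)$, where $\alpha>0$. Since $D_X\bullet D_Z=0$,

$$X_+\bullet Z_+=\mu\sum_i\lambda_i(1+\alpha r_i).\tag{5}$$

Recall that a vector $x$ is *majorized* by $x'$ if $x=Tx'$ for a doubly stochastic matrix $T$. In that case $\sum_i\phi(x_i)\le\sum_i\phi(x_i')$ for every convex $\phi$, and each $x_i$ lies between the extreme entries of $x'$.

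**Lemma 5.1.** *Suppose that $1+\alpha r_i/2>0$ and $g_i:=\lambda_i(1+\alpha r_i/2)^2>\alpha^2\delta^2$ for all $i$. Then the step is strictly feasible. Moreover, there are $e_i\ge0$ with $\sum_ie_i=\alpha^2\delta^2$ such that the vector of eigenvalues of $X_+Z_+/\mu$ is majorized by $(g_i-e_i)_i$.*

*Proof.* Put $W=V+\frac\alpha2P_V$ and $Q=\frac\alpha2(D_X-D_Z)$. The eigenvalues of $W$ are $\sqrt{g_i}$, and $\|Q\|_F=\alpha\delta$ by orthogonality. Hence $V+\alpha D_X=W+Q$ and $V+\alpha D_Z=W-Q$ are positive definite.

The matrix $M=(W+Q)(W-Q)$ is similar to $X_+Z_+/\mu$ and has real eigenvalues. Its symmetric part is $S=W^2-Q^2$. Choose an orthogonal $U$ such that $U^\top MU$ is triangular. The eigenvalues of $M$ are then the diagonal entries of $U^\top SU$. By Schur's theorem [2], the diagonal of a symmetric matrix is majorized by its eigenvalues.

Since $S\preceq W^2$, Weyl's monotonicity theorem lets us label the eigenvalues of $S$ as $g_i-e_i$ with $e_i\ge0$. Taking traces gives $\sum_ie_i=\|Q\|_F^2$. □

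### 5.1. The fixed update

Updating $\mu$ moves all $n$ eigenvalues by a small amount, while the second-order term may move a few of them much further. We separate these effects by using the neighborhood

$$\sum_i[1-\lambda_i]_+\le\eta,\qquad\sum_i[\lambda_i-\beta]_+\le u,\qquad\max_i\lambda_i\le\beta+w.\tag{6}$$

Define the convex function

$$\chi(\lambda)=\Big[\frac{G(\lambda)}{1-\theta}-\beta\Big]_+.$$

**Lemma 5.2.** *Let $0<\theta\le\frac18$, $\beta>1$, $\tau_p^2\le\eta<1-\omega$ and $u,w\ge\frac1{2p}$. Suppose that*

$$\chi(\beta)=0,\tag{7}$$

$$\chi(1-\eta)\le w,\qquad\chi(1-\eta)+\frac uw\,\chi(\beta+w)\le u,\tag{8}$$

$$nf(\beta)^2+2u|f(\beta)|+u^2+f(1-\eta)^2\le4\eta.\tag{9}$$

*Then Algorithm 1 with $\tau\le\tau_p$ never breaks down, and every iterate after the starting point satisfies (6).*

*Proof.* Consider the property

$$\delta^2\le\eta,\qquad\sum_i\chi(\lambda_i)\le u,\qquad\max_i\chi(\lambda_i)\le w.\tag{10}$$

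Since (6) implies (1), the lemma follows by induction from three claims.

*The starting point satisfies (10).* We have $\delta^2\le\tau_p^2\le\eta$. By (7), $(1-\theta)\beta\ge G(\beta)\ge1$, so $\chi\le\frac87(G-1)$. As $|f(\lambda_i)|\le2\tau_p$, Lemma 3.1(iv) gives

$$\sum_i\chi(\lambda_i)\le8(p-1)\tau_p^2=\frac2{9(p-1)}\le\frac1{2p}\le\min\{u,w\}.$$

*If an iterate satisfies (10), the next one is strictly feasible and satisfies (6).* Lemma 5.1 applies with $\alpha=1$, because $g_i=G(\lambda_i)\ge1>\delta^2$. After the update of $\mu$, the new eigenvalues $\hat\lambda_i$ are majorized by the numbers $(g_i-e_i)/(1-\theta)$. The $i$-th of these lies between $1-e_i$ and $G(\lambda_i)/(1-\theta)$. Therefore

$$\sum_i[1-\hat\lambda_i]_+\le\sum_ie_i\le\eta,\qquad\sum_i[\hat\lambda_i-\beta]_+\le\sum_i\chi(\lambda_i)\le u,\qquad\max_i\hat\lambda_i\le\beta+w.$$

*Property (6) implies (10).* The function $\chi$ is convex and vanishes on $[1,\beta]$. Hence, for $1-\eta\le\lambda\le\beta+w$,

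$$\chi(\lambda)\le\frac{[1-\lambda]_+}\eta\,\chi(1-\eta)+\frac{[\lambda-\beta]_+}w\,\chi(\beta+w).$$

Summing and using (8) gives $\sum_i\chi(\lambda_i)\le u$. Condition (8) also gives $\chi\le w$ at both ends of the interval, and hence on all of it.

By convexity of $f$, we have $0\le f(\lambda_i)\le(1-\lambda_i)f(1-\eta)/\eta$ when $\lambda_i<1$. These indices contribute at most $f(1-\eta)^2$ to $4\delta^2$. On $[1,\infty)$ we have $-1\le f'\le0$, so the other indices satisfy $|f(\lambda_i)|\le|f(\beta)|+[\lambda_i-\beta]_+$. They contribute at most $nf(\beta)^2+2u|f(\beta)|+u^2$. Now (9) gives $\delta^2\le\eta$. □

We apply this criterion twice. The first choice of parameters is explicit, and the second gives the asymptotic constants.

**Lemma 5.3.** *Let $0<\theta\le1/(\sqrt{np}+4p)$ and $B=p/(\sqrt{np}+2p)$. The hypotheses of Lemma 5.2 hold with*

$$\beta=1+\frac Bp,\qquad\eta=\frac1{3p},\qquad u=w=\frac1{2p}.$$

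*Proof.* Lemma 3.1(ii) gives $\eta<1-\omega$, and the other range conditions are immediate. Note that $0<B<\frac12$ and $\theta\le\frac B{p(1+2B)}$. Thus

$$\theta\beta\le\frac{B(1+B/2)}{p(1+2B)}\le\frac B{p(1+B)}.$$

With $R(x)=x^2/(1+x)$, this gives $(1-\theta)\beta\ge1+R(B)/p$. By Lemma 3.1(iii),

$$p(1-\theta)\,\chi(1+x/p)\le[R(x)-R(B)]_+\qquad(x\ge-\tfrac12).$$

Taking $x=B$ proves (7).

Since $u=w$ and $R(-\frac13)=\frac16$, condition (8) follows from

$$\big[\tfrac16-R(B)\big]_++R(B+\tfrac12)-R(B)\le\frac{1-\theta}2.$$

We have

$$R(B+\tfrac12)-R(B)=\frac12-\frac1{(1+B)(3+2B)}\le\frac12-\frac1{4(1+B)},\qquad\frac\theta2\le\frac B{4(1+B)}.$$

So it suffices that $\frac16-R(B)$ is at most the positive number $\frac{1-B}{4(1+B)}$. This is the inequality $12B^2-5B+1\ge0$, which holds for all $B$.

Finally, Lemma 3.1 gives $|f(\beta)|\le B/p$ and $0\le f(1-\eta)\le\frac1{2p}$. Since $B\sqrt{n/p}=1-2B$, the left side of (9), multiplied by $p$, is at most

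$$(1-2B)^2+\frac{B+1/2}p\le1-2B+\frac B2+\frac14<\frac43=4p\eta.\qquad\square$$

**Lemma 5.4.** *For each $\gamma\in(0,1)$ there is a $p_0$ such that*

$$\theta=\gamma\min\Big\{\sqrt{\frac{8\log2}{np}},\ \frac1p\Big\}$$

*is valid for all $p\ge p_0$ and all $n$.*

*Proof.* We verify the hypotheses of Lemma 5.2 for large $p$. All implied constants depend on $\gamma$ only.

Put $\rho=2(1-\sqrt{1-\theta})$. Then $\rho=\theta(1+O(1/p))\le\frac{1+\gamma}{2p}$, so there is a $\beta>1$ with $r(\beta)=-\rho$. It satisfies $G(\beta)=(1-\theta)\beta$, which gives (7). Since $h(\beta)\ge\frac{1-\gamma}2$, Lemma 3.1(ii) shows that $\beta=1+O(1/p)$.

Take $\eta=2\gamma\log2/p$. As $(1-\eta)^q\to2^{-\gamma}>\frac12$, we have $\eta<1-\omega$ and $r(1-\eta)=O(1/p)$. Hence $f(1-\eta)=O(1/p)$, and $\chi(1-\eta)\le K/p$ for some constant $K\ge2/(1-\gamma)$. Put

$$w=\frac Kp,\qquad u=\frac{4K^2}{(1-\gamma)p}.$$

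The range conditions of Lemma 5.2 hold for large $p$. By Lemma 3.1(ii), $h(\beta+w)\le\frac{1-\gamma}2$. Consequently

$$\frac{G(\beta+w)}{(1-\theta)(\beta+w)}\le\frac{\big(1-\frac{1+\gamma}{4p}\big)^2}{1-\gamma/p}\le1-\frac{1-\gamma}{4p}.$$

Thus $\chi(\beta+w)\le w-\frac{1-\gamma}{4p}$, and (8) follows.

The left side of (9) equals $n\beta\rho^2+O(p^{-2})\le8\gamma^2\log2/p+O(p^{-2})$. For large $p$ this is less than $4\eta=8\gamma\log2/p$. □

**Theorem 5.5.** *Let $p\ge2$, $0<\theta\le1/(\sqrt{np}+4p)$ and $\tau\le1/(6(p-1))$. Then Algorithm 1 never breaks down, and it stops after at most*

$$\Big\lceil\frac1\theta\log\frac{3\,X^0\bullet Z^0}{2\epsilon}\Big\rceil$$

*iterations. For the default $\theta$ and $X^0=Z^0=I$, this is $O\big((\sqrt{np}+p)\log\frac n\epsilon\big)$, with an absolute constant when $\epsilon\le n/2$.*

*Proof.* By Lemmas 5.2 and 5.3, the $k$-th iterate, $k\ge1$, has $\max_i\lambda_i\le\beta+w\le\frac32$. Hence

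$$X^k\bullet Z^k\le\tfrac32n\mu^0(1-\theta)^k\le\tfrac32(X^0\bullet Z^0)\exp(-k\theta).\qquad\square$$

The parameters of [6] are $\theta=1/(2p^4\sqrt n)$ and $\tau=1/(2(p^2-p+1))$. Both lie in the ranges of Theorem 5.5, which therefore contains [6, Theorem 5.9].

### 5.2. The adaptive update

Consider one iteration of Algorithm 2, and write

$$h_i=h(\lambda_i),\qquad\sigma=\frac1n\sum_i\ell_ih_i,\qquad a=\frac\alpha p,\qquad z=a\sqrt{\frac n\ell}.$$

The step rule gives $a\le z\le\zeta/2\le\frac14$. By (4),

$$\sum_i\ell_i(h_i-\sigma)^2=n(\zeta^2-\sigma^2),\qquad0<\sigma\le\zeta.\tag{11}$$

We measure centrality by

$$\Phi=\sum_i\phi(\ell_i),\qquad\phi(t)=\int_t^1x^{-s}\,dx.$$

The next lemma bounds the first-order gain in $\Phi$ independently of $p$.

**Lemma 5.6.** *The number $\Gamma=\sum_i\ell_i^{1-s}(h_i-\sigma)$ is nonnegative. If $\ell\le\frac1{36}$, then $\Gamma\ge\frac58\,\zeta\,\ell^{1-s}\sqrt{n/\ell}$.*

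*Proof.* Assume $\ell_1=\ell$. Put $t_i=\ell_i^{-s}$ and $\bar t=\frac1n\sum_i\ell_it_i$. Since $s\ge1$, we have $\bar t\le\ell^{1-s}=\ell t_1$. By (3), $h_i=H(t_i)$, where

$$H(t)=\sum_{j\ge1}2^{-j}(\mu/\bar\mu)^{jq}\,t^{jq/s}.$$

This function is strictly increasing on $[0,t_1]$, and it is convex because $s\le q$.

Let $k_i=h_i-H(\bar t)$. Both $\sum_i\ell_i(h_i-\sigma)$ and $\sum_i\ell_i(t_i-\bar t)$ vanish, so

$$\Gamma=\sum_i\ell_ik_i(t_i-\bar t).$$

Every term of this sum is nonnegative, which proves the first claim.

Now let $\ell\le\frac1{36}$ and $N=(\sum_i\ell_ik_i^2)^{1/2}>0$. Convexity of $H$ gives $0\le k_i/(t_i-\bar t)\le k_1/(t_1-\bar t)$ whenever $t_i\ne\bar t$. Together with $k_1\le N/\sqrt\ell$, this yields

$$N^2\le\frac{k_1\Gamma}{t_1-\bar t}\le\frac{N\Gamma}{(1-\ell)\,\ell^{1/2-s}}.$$

The weighted mean $\sigma$ minimizes $c\mapsto\sum_i\ell_i(h_i-c)^2$. So (11) gives

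$$\Gamma\ge(1-\ell)\,\ell^{1-s}\sqrt{n/\ell}\,\sqrt{\zeta^2-\sigma^2}.$$

It remains to bound $\sigma$. By (4) and the Cauchy–Schwarz inequality, the indices with $\ell_i\le\frac14$ contribute at most $\zeta/2$ to $\sigma$. Every other index has $\lambda_i\ge9\lambda_1>9\omega$, and hence

$$h_i\le\frac1{9^q-1}\le\frac1{8q}\le\frac\zeta4.$$

Thus $\sigma\le\frac34\zeta$. The result follows from $\frac{35}{36}\cdot\frac{\sqrt7}4>\frac58$. □

**Lemma 5.7.** *Each step of Algorithm 2 is strictly feasible. With a subscript $+$ for values after the step,*

$$X_+\bullet Z_+\le(1-a(1-\zeta))\,X\bullet Z,\qquad\ell_+\ge\tfrac45\ell,\qquad\Phi_+\le\Phi+\tfrac12\zeta z\,\ell^{1-s}.$$

*If $\ell\le\frac1{36}$, then $\Phi_+\le\Phi-\frac18\zeta z\,\ell^{1-s}$.*

*Proof.* By (5), the gap is multiplied by $\kappa=1-a(1-\sigma)\in[\frac34,1)$. This gives the first inequality.

We have $1+\alpha r_i/2\ge1-a/2>0$. In the notation of Lemma 5.1,

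$$\frac\mu{\bar\mu}g_i\ge\ell_i(1-a+ah_i)\ge\frac34\ell,\qquad\frac\mu{\bar\mu}\alpha^2\delta^2=\frac{a^2}4\sum_i\ell_i(h_i-1)^2\le\frac{a^2n}4(1+\zeta^2)\le\frac5{16}z^2\ell.$$

So Lemma 5.1 applies, and the step is strictly feasible.

Put $\tilde e_i=\mu e_i/(\bar\mu\ell_i)\ge0$, so that $\sum_i\tilde e_i\le\frac5{16}z^2$. The new normalized eigenvalues are majorized by the numbers

$$\frac{\mu(g_i-e_i)}{\kappa\bar\mu}\ge\ell_i(1+\xi_i),\qquad\text{where }\ \xi_i=\frac{a(h_i-\sigma)-\tilde e_i}\kappa.$$

By (11) and $z\le\zeta/2$,

$$\|\xi\|_2\le\frac43\Big(z\zeta+\frac5{16}z^2\Big)\le\frac85z\zeta\le\frac1{5s}.\tag{12}$$

In particular, $\ell_+\ge\frac45\ell$.

The function $\phi$ is convex and decreasing, and $\phi(\ell_it)-\phi(\ell_i)=\ell_i^{1-s}\phi(t)$. Hence

$$\Phi_+-\Phi\le\sum_i\ell_i^{1-s}\phi(1+\xi_i).$$

For $t\ge1-\frac1{5s}$ we have $\phi''(t)\le s(1-\frac1{5s})^{-2s}\le\frac{25}{16}s$. Thus $\phi(1+\xi_i)\le-\xi_i+\frac{25}{32}s\xi_i^2$. Using (12), $s\zeta^2=\frac14$ and $\Gamma\ge0$, we obtain

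$$\Phi_+-\Phi\le-\frac a\kappa\Gamma+\Big(\frac5{12}+\frac12\Big)z^2\ell^{1-s}\le-a\Gamma+\frac12\zeta z\,\ell^{1-s}.$$

Both claims about $\Phi_+$ now follow from Lemma 5.6. □

**Theorem 5.8.** *Let $p\ge2$ and $s=1$. For any strictly feasible starting point, put*

$$\Phi^0=n\log\frac{X^0\bullet Z^0}n-\log\det(X^0Z^0).$$

*With $\bar\alpha=\infty$, Algorithm 2 stops after at most $\lceil256\sqrt n\,L+64\Phi^0\rceil$ iterations. With $\bar\alpha=1$, it stops after at most*

$$\Big\lceil\max\Big\{1,\frac p{4\sqrt n}\Big\}\big(256\sqrt n\,L+64\Phi^0\big)\Big\rceil$$

*iterations.*

*Proof.* Here $\zeta=\frac12$ and $\Phi=-\sum_i\log\ell_i\ge0$. Let

$$\Psi=4\sqrt n\log\frac{X\bullet Z}\epsilon+\Phi.$$

Its initial value is $4\sqrt nL+\Phi^0$, and it is positive as long as the algorithm runs.

If $\ell\le\frac1{36}$, Lemma 5.7 gives $\Psi_+-\Psi\le-z/16$. Otherwise $a\ge z/(6\sqrt n)$, and the same lemma gives

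$$\Psi_+-\Psi\le-2a\sqrt n+\frac z4\le-\frac z{12}.$$

So $\Psi$ always decreases by at least $z/16$. Finally, $z=\frac14$ if $\bar\alpha=\infty$, and $z\ge\min\{\frac14,\sqrt n/p\}$ if $\bar\alpha=1$. □

For $X^0=Z^0=I$ we have $\Phi^0=0$. The two bounds are then of order $\sqrt n\log\frac n\epsilon$ and $(\sqrt n+p)\log\frac n\epsilon$. For large $p$, a different choice of $s$ makes every step full.

**Theorem 5.9.** *Let $n\ge2$, $s=1+\log n$, $p\ge45\sqrt{ns}$ and $\bar\alpha=1$. Suppose that the starting point is strictly feasible and $\lambda_{\min}(X^0Z^0)\ge X^0\bullet Z^0/(45n)$. Then Algorithm 2 takes only full NT steps, and it stops after at most*

$$\Big\lceil\frac{pL}{1-\zeta}\Big\rceil\le\lceil2pL\rceil$$

*iterations, where $\zeta=1/(2\sqrt{1+\log n})$.*

*Proof.* Since $s\le n$, we have $s\le\sqrt{ns}\le q$, so $s$ is an allowed input. We claim that every iterate satisfies

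$$\sum_i\ell_i^{1-s}\le n\,45^{s-1}.\tag{13}$$

This holds whenever $\ell\ge\frac1{45}$, and in particular at the start. If $\ell>\frac1{36}$, then $\ell_+\ge\frac1{45}$ by Lemma 5.7. If $\ell\le\frac1{36}$, the same lemma shows that $\sum_i\ell_i^{1-s}=n+(s-1)\Phi$ decreases. So (13) follows by induction.

Since $n=\mathrm e^{s-1}$, inequality (13) gives $\ell\ge1/(45\mathrm e)$. Therefore

$$\frac{p\zeta}2\sqrt{\frac\ell n}=\frac{p\sqrt\ell}{4\sqrt{ns}}\ge\frac14\sqrt{\frac{45}{\mathrm e}}>1,$$

and $\alpha=1$ at every iteration. By Lemma 5.7, each step multiplies the gap by at most $1-(1-\zeta)/p$. □

## 6. Worst-case problems

Two explicit problems show that both terms of $\sqrt{np}+p$ are necessary for a fixed update. In the first, the whole second-order term falls on one eigenvalue.

**Problem 6.1.** *Let $m=1$, $A_1=I+\sqrt nE_{11}$, $b_1=n+\sqrt n$ and $C=I$. The starting point is $X^0=Z^0=I$, $y^0=0$.*

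**Lemma 6.2.** *Every valid $\theta$ satisfies $\theta\sqrt{np}\le(1+p\theta)\sqrt{8(\log2+p\theta)}$.*

*Proof.* Run Algorithm 1 on Problem 6.1. The first step is zero, and $\mu$ becomes $1-\theta$. Put $\rho=-r(1/(1-\theta))\in(0,1/p)$. The second step is

$$\Delta X=-\frac\rho2(I-\sqrt nE_{11}),\qquad\Delta y=\frac\rho2,\qquad\Delta Z=-\frac\rho2A_1,$$

as substitution in (2) with $P=I$ shows. The new product $XZ$ is diagonal, with first entry $(1-\rho/2)^2-n\rho^2/4$. Condition (1) therefore requires

$$1-\frac{n\rho^2}4>\omega(1-\theta)^2\ge1-\frac{2\log2}p-2\theta.$$

Lemma 3.1(ii) with $t=\theta/(1-\theta)$ gives $\rho\ge\theta/(1+p\theta)$. The two inequalities imply the claim. □

Lemma 6.2 does not exclude large values of $\theta$. For these the method resembles primal-dual affine scaling, whose failure with some other SDO directions was shown by Muramatsu and Vanderbei [10]. Our second problem has no strictly complementary solution, and its iterates can be computed exactly.

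**Problem 6.3.** *Let $n\ge4$, $m=2$, $b=(1,0)^\top$ and*

$$A_1=E_{11},\qquad A_2=E_{12}+E_{21}-2E_{33},\qquad C=E_{22}+\sum_{i\ge4}E_{ii}.$$

*For $x,v>0$ and $t>x^2$, the following triple is strictly feasible:*

$$X=\begin{pmatrix}1&x\\x&t\end{pmatrix}\oplus(x)\oplus vI_{n-3},\qquad y=\begin{pmatrix}-t\\x\end{pmatrix},\qquad Z=\begin{pmatrix}t&-x\\-x&1\end{pmatrix}\oplus(2x)\oplus I_{n-3}.\tag{14}$$

**Lemma 6.4.** *If $n\ge4$, every valid $\theta$ satisfies $\theta\le1/p$.*

*Proof.* We first compute the step at a point (14). There

$$XZ/\mu=dI_2\oplus(c)\oplus(v/\mu)I_{n-3},\qquad d=\frac{t-x^2}\mu,\quad c=\frac{2x^2}\mu.$$

We look for a solution of (2) obtained by changing only $x$, $t$ and $v$. Any such change satisfies the first two equations.

Denote the leading $2\times2$ blocks by a subscript $1$. Then $Z_1=\operatorname{adj}X_1$, $\Delta Z_1=\operatorname{adj}\Delta X_1$ and $P_1=X_1/\sqrt{\mu d}$. Direct multiplication gives

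$$\Delta X_1Z_1+X_1\Delta Z_1=(\Delta t-2x\Delta x)I_2.$$

Multiplying on the right by $X_1/(\mu d)$, we get

$$\Delta X_1+P_1\Delta Z_1P_1=\frac{\Delta t-2x\Delta x}{\mu d}\,X_1.$$

On a block where $XZ/\mu=\lambda I$, the right side of the third equation of (2) is $r(\lambda)X$. So the unique solution of (2) is given by

$$\Delta t-2x\Delta x=\mu d\,r(d),\qquad2\Delta x=x\,r(c),\qquad\Delta v=v\,r(v/\mu).$$

The iterates of Algorithm 1 thus keep the form (14), and

$$c_{k+1}=\frac{G(c_k)}{1-\theta},\qquad d_{k+1}=\frac{F(d_k)-f(c_k)^2/8}{1-\theta}.\tag{15}$$

Suppose now that some $\theta>1/p$ is valid, with threshold $\tau$. Start from

$$2x^2=1,\qquad t-x^2=d_0,\qquad v=1-\frac{2(d_0-1)}{n-3},$$

so that $\mu^0=c_0=1$. These starts are admissible for all $d_0$ in a small closed interval $J_0$ of positive length around $1$. Since $\epsilon$ is arbitrary, validity gives $d_k>\omega$ for all $k$ and all $d_0\in J_0$.

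The sequence $c_k$ does not depend on $d_0$. Put

$$\kappa_1=\frac{1-1/p}{1-\theta},\qquad\kappa_2=\frac{(1-\frac1{2p})^2}{1-\theta},\qquad\text{so that }\ 1<\kappa_1<\kappa_2.$$

As $r>-1/p$, we have $c_k\ge\kappa_2^k$. Hence $r(c_k)\to-1/p$, and $f(c_k)^2\ge\kappa_2^k/(2p^2)$ for large $k$.

Let $J_k$ be the set of values taken by $d_k$ as $d_0$ ranges over $J_0$. Since $F$ is continuous and strictly convex, $J_k$ is an interval of positive length. By (15), $F>f(c_k)^2/8$ on $J_k$. So $J_k$ eventually avoids any given compact subset of $(\omega,\infty)$. In particular, $1\notin J_k$ for large $k$, and $F$ is then monotone on $J_k$.

By (3), $F'(\lambda)\to-\infty$ as $\lambda\downarrow\omega$, and $F'(\lambda)\to1-1/p$ as $\lambda\to\infty$. For large $k$ it follows that $|F'|/(1-\theta)\ge(1+\kappa_1)/2>1$ on $J_k$. The lengths of the $J_k$ therefore tend to infinity. Hence $J_k$ cannot lie in $(\omega,1)$, and $J_k\subset(1,\infty)$ for all large $k$.

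For $d\ge1$ we have $d\,h(d)\le1$, so $F(d)\le(1-1/p)d+1/p$. Thus (15) gives

$$d_{k+1}\le\kappa_1d_k-\frac{\kappa_2^k}{32p^2}$$

for all large $k$. Dividing by $\kappa_1^{k+1}$ and summing shows that $d_k/\kappa_1^k\to-\infty$. This contradicts $d_k>\omega$. □

**Theorem 6.5.** *Let $n\ge4$ and $p\ge2$.*

(i) *We have*
$$\frac1{\sqrt{np}+4p}\le\theta^*(n,p)\le\frac{12}{\sqrt{np}+4p}.$$

(ii) *With any valid $\theta$ and a corresponding threshold $\tau$, Algorithm 1 performs at least $\frac1{24}(\sqrt{np}+4p)L$ iterations on every problem.*

(iii) *Let $p\to\infty$. If $n/p\to\infty$, then $\theta^*(n,p)\sqrt{np}\to\sqrt{8\log2}$. If $n\le5p$, then $p\,\theta^*(n,p)\to1$.*

*Proof.* (i) The lower bound is Theorem 5.5. If $\theta$ is valid, then $p\theta\le1$ by Lemma 6.4. Lemma 6.2 now gives $\theta\sqrt{np}\le2\sqrt{8(1+\log2)}<8$. Hence $\theta(\sqrt{np}+4p)\le12$.

(ii) By (5) and $F\ge1$, we have $X^k\bullet Z^k\ge(1-\theta)^{k-1}X^0\bullet Z^0$ for $k\ge1$. Since $\theta\le\frac12$, we have $-\log(1-\theta)\le2\theta$. Stopping therefore requires $k\ge L/(2\theta)$, and (i) applies.

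(iii) Lemma 5.4 gives both lower estimates; for the second, note that $5<8\log2$. If $n/p\to\infty$, every valid $\theta$ has $p\theta\le8\sqrt{p/n}\to0$, and Lemma 6.2 gives the matching upper estimate. In the other case the upper estimate is Lemma 6.4. □

The last bound holds for every rule of choosing $\mu$.

**Proposition 6.6.** *Consider any method with strictly feasible iterates whose steps have length $0<\alpha\le1$ along directions (2), with arbitrary values of $\mu$ satisfying (1). On every problem it needs at least $(p-1)L$ iterations to reach $X\bullet Z\le\epsilon$.*

*Proof.* By (5) and $r>-1/p$, each step multiplies the gap by more than $1-1/p$. Moreover, $-\log(1-1/p)\le1/(p-1)$. □

The coefficient of $L$ in Theorem 5.9 is therefore optimal up to a factor that tends to $1$ as $n\to\infty$. Proposition 6.6 also agrees with the nearly linear growth in $p$ seen in the experiments of [6]. For $n=5$, $p=30$, $\epsilon=10^{-5}$ and $X^0=Z^0=I$, it gives at least 381 iterations, and Table 1 of [6] reports 410.

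## 7. Conclusion

For the directions generated by $\psi(t)=t^p$, $p\ge2$, we reduced the factor $p^4\sqrt n$ in the iteration bound of [6] to $\sqrt{np}+p$. For $n\ge4$ this order is optimal among valid fixed updates. With an adaptive barrier parameter and an unrestricted step length, the factor becomes $\sqrt n$, uniformly in $p$. With an adaptive barrier parameter and full steps, the optimal factor $p$ is attained once $p\ge45\sqrt{n(1+\log n)}$. The optimal order of adaptive full-step methods for smaller $p$ remains open.
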